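# The Least Number of Lyapunov Variables in Exact LMI Forms of the Kalman–Yakubovich–Popov Lemma

Claude

*Autonomous unpublished manuscript*

The Kalman–Yakubovich–Popov lemma turns a frequency inequality for a real controllable system of order $n$, without imaginary poles, into an LMI with $n(n+1)/2$ auxiliary variables. We prove that the least number of auxiliary variables in an exact LMI description, of arbitrary size, is $n(n+1)/2-\lfloor(\kappa+1)^2/4\rfloor$, where $\kappa$ is the controllability index. The same number is needed for the squared $H_\infty$-norm as a function of $(C,D)$, if the system is stable and has at least as many outputs as inputs. For this function the bound extends to smooth reformulations $\min_y\lambda_1(G(\cdot,y))$ under any one of three conditions: joint convexity; matrix convexity in $y$ with a unique minimizer at a specified all-pass system; or $G$ of class $C^2$ with minimizers that are better than $\frac12$-Hölder at that system. The exponent $\frac12$ is sharp.

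*Keywords:* KYP lemma, Lyapunov variables, $H_\infty$-norm, semidefinite representation, bilinear matrix inequality, maximum eigenvalue function, controllability index

## 1. Introduction

A frequency inequality can be treated as a semi-infinite constraint, or converted into a finite matrix inequality with the help of Lyapunov variables. Apkarian, Noll and Prot [1, Section 10] take the first route in $H_\infty$-synthesis, one reason being that the number of Lyapunov variables is quadratic in the system order. They accept a nonsmooth semi-infinite program in exchange. Is this exchange forced, or is there a finite matrix inequality with far fewer variables? For linear matrix inequalities (LMIs) we determine the least number exactly.

Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $n\ge1$. Throughout, $(A,B)$ is controllable and $A$ has no imaginary eigenvalues. Put $M=n+m$ and

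$$\Psi(s)=\begin{bmatrix}(sI-A)^{-1}B\\ I_m\end{bmatrix},\qquad \mathcal K=\{\Theta\in\mathbb S^M:\ \Psi(j\omega)^H\Theta\Psi(j\omega)\succeq0\ \text{ for all }\omega\in\mathbb R\},$$

where $\mathbb S^M$ is the space of real symmetric matrices. For Hurwitz $A$ we also consider

$$f(K)=\sup_{\omega}\lambda_1\big(\Psi(j\omega)^HK^\top K\Psi(j\omega)\big)=\|C(sI-A)^{-1}B+D\|_\infty^2,\qquad K=[C\ \ D]\in\mathbb R^{p\times M}. \tag{1}$$

This is the objective of [1] for a plant whose measurement consists of the state and the disturbance, and whose control feeds only the performance output. Any reformulation of $H_\infty$-synthesis that covers all plants has to cover (1).

Let $\kappa$ be the least integer with $\operatorname{rank}[B,AB,\dots,A^{\kappa-1}B]=n$. Theorem 7.2 shows that exact LMI descriptions of $\mathcal K$ need

$$\nu=\frac{n(n+1)}2-\Big\lfloor\frac{(\kappa+1)^2}4\Big\rfloor \tag{2}$$

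auxiliary variables, and that this number suffices. The same holds for the epigraph of $f$ if $p\ge m$. So the Kalman–Yakubovich–Popov (KYP) lemma can always be improved, but never below $\lfloor n^2/4\rfloor$ variables. For generic $(A,B)$ we have $\kappa=\lceil n/m\rceil$, and for large $n$ only a fraction of about $1/(2m^2)$ can be saved. Theorem 8.1 extends the bound for $f$ to three classes of nonlinear reformulations. One of them contains the bilinear matrix inequalities (BMIs) whose auxiliary variables are uniquely determined at a specified all-pass system.

The size of the LMI is unrestricted here, and this matters. The usual LMI for the nuclear norm has quadratically many auxiliary variables, but all of them can be removed at the cost of exponential size [13, 15]. Lower bounds on the size of the blocks in a semidefinite lift are due to Fawzi [6], Averkov [2] and Saunderson [14]. They do not bound the number of variables, and we know of no earlier quadratic lower bound for $\mathcal K$. For $m=1$, a description with $\lfloor n^2/4\rfloor$ variables follows from the classical Markov–Lukács theorem; see [12]. Our starting point is the factorization theorem of Gouveia, Parrilo and Thomas [7], with factors chosen semialgebraically as in Scheiderer [16]. The main new steps are a degeneration of these factors to Puiseux polynomials and a rigidity property of the limit.

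Sections 2 and 3 fix notation and give the description with $\nu$ variables. The lower bound is prepared in Sections 4 to 6 and completed in Section 7. Section 8 treats nonlinear reformulations.

## 2. Preparation

For a closed convex set $\mathcal C$, let $\operatorname{aux}(\mathcal C)$ be the least $\ell$ such that

$$\mathcal C=\operatorname{cl}\{x:\ \mathcal A(x,y)\succeq0\ \text{ for some }y\in\mathbb R^\ell\}$$

for an affine map $\mathcal A$ into symmetric matrices of some finite size. This covers systems of LMIs, linear equations and Hermitian LMIs. Because of the closure it also covers strict LMIs. By [11, Corollary 6.5.1],

$$\operatorname{aux}(\mathcal C\cap\mathcal H)\le\operatorname{aux}(\mathcal C)\quad\text{if the affine subspace }\mathcal H\text{ meets }\operatorname{int}\mathcal C. \tag{3}$$

By Brunovský's normal form [5] there are integers $\kappa=\kappa_1\ge\dots\ge\kappa_m\ge0$ with sum $n$ and an invertible real matrix $R$ such that

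$$\operatorname{range}\Psi(j\omega)=\{R\,\psi(\omega,v):v\in\mathbb C^m\},\qquad \psi(\omega,v)=\big((j\omega)^av_i\big)_{1\le i\le m,\ 0\le a\le\kappa_i}. \tag{4}$$

The KYP lemma [10] states that $\mathcal K=\mathbb S^M_++\mathcal N$, where

$$\mathcal N=\{\mathcal L(P):P\in\mathbb S^n\},\qquad \mathcal L(P)=\begin{bmatrix}A^\top P+PA&PB\\B^\top P&0\end{bmatrix}.$$

**Lemma 2.1.** *The space $\mathcal N$ has dimension $n(n+1)/2$ and consists of all $\Theta$ with $\Psi(j\omega)^H\Theta\Psi(j\omega)\equiv0$.*

**Proof.** If $\mathcal L(P)=0$, then $PA^kB=(-A^\top)^kPB=0$ for all $k$, so $P=0$. Direct substitution gives $\Psi^H\mathcal L(P)\Psi\equiv0$. Conversely, let $\Psi^H\Theta\Psi\equiv0$, and write $\Theta=Q+\mathcal L(P)$ with $Q\succeq0$. Then $QR\psi\equiv0$. The components of $\psi$ are linearly independent, so $Q=0$. □

We normalize $v_1=1$, write $v_i=\alpha_i+j\beta_i$ for $i\ge2$, and work on

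$$X=\{t=(\omega,\alpha_2,\beta_2,\dots,\alpha_m,\beta_m):\ \omega>0,\ \beta_i>0\}.$$

The map sending $\Theta$ to the polynomial $\Phi_\Theta(t)=\psi(t)^HR^\top\Theta R\,\psi(t)$ has kernel $\mathcal N$. Its image $\mathcal P$ therefore has dimension

$$d=\frac{M(M+1)}2-\frac{n(n+1)}2 .$$

The image $\mathcal P_+$ of $\mathcal K$ is a closed cone of nonnegative functions. Finally, let $\mathcal Q$ be the real vector space of the functions $q=c^\top\psi$, $c\in\mathbb R^M$, that is,

$$q(t)=q_1(j\omega)+\sum_{i\ge2}q_i(j\omega)v_i,\qquad q_i\in\mathbb R[s],\quad \deg q_i\le\kappa_i.$$

The functions $|q|^2$, $q\in\mathcal Q$, belong to $\mathcal P_+$ and span $\mathcal P$.

## 3. A KYP lemma with fewer variables

Split the indices $(1,a)$, $0\le a\le\kappa$, of $\psi$ into two sets $I_e$ and $I_o$ according to the parity of $a$. Let $\mathcal N_1$ consist of the $\Theta$ for which $R^\top\Theta R$ is supported on $(I_e\times I_o)\cup(I_o\times I_e)$. Since $\operatorname{Re}j^{a-b}=0$ for odd $a-b$, we have $\mathcal N_1\subset\mathcal N$. Moreover

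$$\dim\mathcal N_1=|I_e|\,|I_o|=\lfloor(\kappa+1)^2/4\rfloor .$$

Choose a complement, $\mathcal N=\mathcal N_1\oplus\mathcal N_2$, so that $\dim\mathcal N_2=\nu$. Let $S_e$ and $S_o$ be obtained from $R$ by deleting the columns in $I_e$ and $I_o$, respectively.

**Proposition 3.1.** *We have $\Theta\in\mathcal K$ if and only if some $Y\in\mathcal N_2$ satisfies $S^\top(\Theta+Y)S\succeq0$ for both $S=S_e$ and $S=S_o$.*

**Proof.** By the KYP lemma, $\Theta\in\mathcal K$ means that for some $Y\in\mathcal N_2$ the matrix $R^\top(\Theta+Y)R$ can be made positive semidefinite by altering its $(I_e,I_o)$ block. Write it as

$$\begin{bmatrix}Q_e&*&W_e\\ *&Q_o&W_o\\ W_e^\top&W_o^\top&Q_r\end{bmatrix}.$$

The two conditions say that the two largest principal submatrices avoiding $*$ are positive semidefinite, so they are necessary. If they hold, use the standard completion $W_eQ_r^\dagger W_o^\top$ (cf. [8]). The Schur complement of $Q_r$ is then block diagonal and positive semidefinite. □

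## 4. From LMIs to Gram systems

A *Gram system* $(w,V)$ consists of a vector $w=(w_1,\dots,w_r)^\top$ of real semialgebraic functions on $X$ and a linear subspace $V\subset\mathbb S^r$ with the following property. For every $q\in\mathcal Q$ there is $Q\in V$ such that

$$Q\succeq0,\qquad w^\top Qw=|q|^2\ \text{ on a dense open subset of }X. \tag{5}$$

We call $\dim V$ its dimension. The identity in (5) then holds at every point where $w$ is continuous. If $w=Uw'$ for a constant matrix $U$, then $(w',U^\top VU)$ is a Gram system of no larger dimension. So we may replace $w$ by any basis of the span of its entries. We use the elementary properties of semialgebraic sets in [3] without further mention.

**Lemma 4.1.** *Let $\mathcal C\subset\mathcal P_+$ be closed and convex, with $0\in\mathcal C$ and $\operatorname{cl}\operatorname{cone}\mathcal C=\mathcal P_+$. If $\operatorname{aux}(\mathcal C)\le\ell$, then there is a Gram system of dimension at most $d+\ell$.*

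**Proof.** 1) Let $\mathcal S=\{z=(\Phi,y)\in\mathcal P\times\mathbb R^\ell:\mathcal A(z)\succeq0\}$ describe $\mathcal C$, and let $z^\circ$ be a relative interior point of $\mathcal S$. The kernel of $\mathcal A(z^\circ)$ lies in that of $\mathcal A(z)$ for all $z\in\mathcal S$, hence for all $z\in\operatorname{aff}\mathcal S$. Compress $\mathcal A$ to the orthogonal complement of this kernel and append a diagonal block equal to $1$. Then $\mathcal A(z^\circ)\succ0$.

For fixed $t\in X$, the function $z\mapsto\Phi(t)$ is nonnegative on $\mathcal S$. Semidefinite duality gives $Z(t)\succeq0$ with

$$\Phi(t)=\operatorname{Tr}\big(Z(t)\mathcal A(z)\big)\qquad\text{for all }z=(\Phi,y)\in\operatorname{aff}\mathcal S.$$

Here the nonnegative optimal value has been absorbed by the appended block. Choosing $Z(t)$ of least Frobenius norm makes it semialgebraic in $t$.

2) Let $X_0$ be a dense open semialgebraic set on which $Z^{1/2}$ is continuous, and let $w$ be a basis of the span of its entries on $X_0$. Expanding $\operatorname{Tr}(Z^{1/2}\mathcal A(z)Z^{1/2})$ gives an affine map $z\mapsto Q(z)$ such that $w^\top Q(z)w=\Phi$ on $X_0$, and $Q(z)\succeq0$ for $z\in\mathcal S$. The affine space $V=Q(\operatorname{aff}\mathcal S)$ has dimension at most $d+\ell$.

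Choose $t_1,\dots,t_r\in X_0$ such that the vectors $w(t_k)$ form a basis of $\mathbb R^r$. Then

$$\|Q\|\le\text{const}\cdot\max_kw(t_k)^\top Q\,w(t_k)\qquad\text{for all }Q\succeq0. \tag{6}$$

Since $0\in\mathcal C$, there are points $z\in\mathcal S$ with $\Phi\to0$. By (6), $Q(z)\to0$, so $V$ is a linear space.

The functions in $\mathcal P$ which equal $w^\top Qw$ on $X_0$ for some $0\preceq Q\in V$ thus form a convex cone. This cone is closed by (6) and contains the projection of $\mathcal S$. Hence it contains $\mathcal P_+$. □

## 5. Reduction to Puiseux polynomials

For an integer $N\ge1$ let

$$\mathcal R_N=\mathbb R\big[\omega^{\pm1/N},\ \alpha_i,\ \beta_i^{\pm1/N}\ (2\le i\le m)\big].$$

We shall move a Gram system into this ring, using substitutions that preserve $\mathcal Q$. The tool is Puiseux's theorem with parameters (cf. [9]), in the following form.

*Let $h$ be semialgebraic on $\Omega\times(0,\infty)$, where $\Omega$ is open and semialgebraic. There are integers $N\ge1$, $e\ge0$ and a dense open semialgebraic set $\Omega_0\subset\Omega$ such that $\rho^eh(z,\rho^N)$ extends analytically to a neighbourhood of $(z_0,0)$ for every $z_0\in\Omega_0$.*

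We recall the reason. The function $h(z,\beta)$ satisfies a squarefree polynomial equation on a dense open set. For $z_0$ outside a nowhere dense semialgebraic set, $h$ is continuous on a one-sided neighbourhood of $(z_0,0)$, and the leading coefficient and discriminant of the equation are powers of $\beta$ times local units. The complex roots then become single-valued after substituting $\beta=\rho^N$, and they grow at most like a power of $1/\rho$. By continuity, $h$ is one of them.

**Lemma 5.1.** *For every Gram system there is another one, of no larger dimension, whose functions belong to $\mathcal R_N$ for some $N$.*

**Proof.** 1) Fix $i\ge2$. Write $(\alpha,\beta)=(\alpha_i,\beta_i)$, and let $z$ denote the other coordinates. Apply Puiseux's theorem to the entries of $w$, with parameters $(z,\alpha)$ and a common set $\Omega_0$. For all but finitely many $\alpha^0$, the set $\{z:(z,\alpha^0)\in\Omega_0\}$ is dense. Fix such an $\alpha^0$, and let $X_1\subset X$ be the dense open set where $z$ belongs to it. Put

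$$\sigma_\varepsilon(z,\alpha,\beta)=(z,\ \alpha^0+\varepsilon\alpha,\ \varepsilon\beta),\qquad\varepsilon>0.$$

This is a bijection of $X$. Since $\kappa_i\le\kappa_1$, we have $q\circ\sigma_\varepsilon^{-1}\in\mathcal Q$ for every $q\in\mathcal Q$.

Let $t\in X_1$, and let $\varepsilon$ be small, depending on $t$. Then $w$ is continuous at $\sigma_\varepsilon t$, and every $h$ in the span of its entries has a convergent expansion

$$h(\sigma_\varepsilon t)=\sum_{a\ge-e}\varepsilon^{a/N}h_a(t).$$

The function $h_a$ depends linearly on $h$. It is a finite sum of terms $c(z)\alpha^b\beta^{b'/N}$ with $b\ge0$, $Nb+b'=a$ and $c$ semialgebraic.

2) Choose the basis $w$ adapted to the filtration by the order of this expansion. Then $w_1,\dots,w_{r'}$ have finite orders $a_1,\dots,a_{r'}$, and their leading coefficients of any given order are linearly independent on $X_1$. The remaining entries have zero expansion, so they vanish at $\sigma_\varepsilon t$ for small $\varepsilon$.

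Leading coefficients of different orders are homogeneous of different degrees in $(\alpha,\beta)$. Hence the vector $w^0$ of all $r'$ leading coefficients has linearly independent entries on $X_1$. With $D_\varepsilon=\operatorname{diag}(\varepsilon^{a_k/N})$ we have

$$w^\varepsilon(t):=D_\varepsilon^{-1}(w_1,\dots,w_{r'})^\top(\sigma_\varepsilon t)\ \longrightarrow\ w^0(t),\qquad t\in X_1.$$

Let $Q'$ denote the leading $r'\times r'$ block of $Q$. The spaces $V_\varepsilon=\{D_\varepsilon Q'D_\varepsilon:Q\in V\}$ have a common dimension, at most $\dim V$. Along some sequence $\varepsilon\to0$ they converge in the Grassmannian to a space $V^0$.

3) Let $q\in\mathcal Q$. Applying (5) to $q\circ\sigma_\varepsilon^{-1}$ gives $0\preceq Q_\varepsilon\in V_\varepsilon$ such that, for each $t\in X_1$ and all small $\varepsilon$,

$$w^\varepsilon(t)^\top Q_\varepsilon\,w^\varepsilon(t)=|q(t)|^2.$$

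Evaluate this at $r'$ points where the values of $w^0$ form a basis. As in (6), the $Q_\varepsilon$ are bounded. A limit point lies in $V^0$ and satisfies (5) with $w^0$. So $(w^0,V^0)$ is a Gram system whose functions are polynomial in $\alpha$ and $\beta^{\pm1/N}$.

4) Repeat this for $i=2,\dots,m$. At each stage the functions are polynomial in the pairs already treated, with coefficients semialgebraic in the remaining variables. We apply Puiseux's theorem to these coefficients, so the polynomial dependence is retained.

At the end the coefficients depend on $\omega$ alone. Apply the same argument once more with the substitution $\omega\mapsto\varepsilon\omega$, which also preserves $\mathcal Q$. Finally take a common denominator $N$. □

## 6. Dimension of a Gram system

Write $\rho=\omega^{1/N}$. We need a standard observation.

**Lemma 6.1.** *Give the variables of $\mathcal R_N$ arbitrary real weights, and let $0\ne F\in\mathcal R_N^r$. The largest weight of a monomial of $\|F\|^2$ is twice the largest weight of a monomial of $F$. In particular, $F$ involves only variables that occur in $\|F\|^2$.*

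**Proof.** A sum of squares of real leading forms cannot vanish. For the last assertion give one variable the weight $\pm1$ and the others the weight $0$. □

We associate with $F$ the kernel $F(t)^\top F(t')$. When $\kappa_2\ge1$, this kernel is determined by its diagonal for an open set of functions $|q|^2$.

**Lemma 6.2.** *Let $m\ge2$, and suppose $q\in\mathcal Q$ satisfies the following conditions:*

*(R1) $q_2$ is nonconstant, has simple roots, and $q_2(s)$ is coprime to $q_1(s)q_2(-s)$;*

*(R2) $\operatorname{Im}\big(q_1(j)/q_2(j)\big)<0$.*

*Then every $F\in\mathcal R_N^r$ with $\|F\|^2=|q|^2$ satisfies $F(t)^\top F(t')=\operatorname{Re}\big(q(t)\overline{q(t')}\big)$.*

**Proof.** 1) Let $\mathcal R'$ be the subring of $\mathcal R_N$ in the variables other than $\alpha_2,\beta_2$, and let $\Bbbk$ be its field of fractions. A bar denotes conjugation of coefficients. Write

$$q=q_2(j\omega)(v_2-\zeta),\qquad \zeta=\zeta_1+j\zeta_2=-\frac{q_1(j\omega)+\sum_{i\ge3}q_i(j\omega)v_i}{q_2(j\omega)},\qquad\zeta_1,\zeta_2\in\Bbbk.$$

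Put $b=\beta_2^{1/N}$. Use Lemma 6.1 for $(\alpha_2,b)$ with the weights $(N,1)$ and $(0,-1)$, all other weights being zero. This gives

$$F=F_*\alpha_2+\sum_{a=0}^NF_ab^a,\qquad F_*,F_a\in(\mathcal R')^r.$$

By (R2), $\zeta_2>0$ on a nonempty open set of the remaining variables: take $\omega$ near $1$ and $v_i$ near $0$ for $i\ge3$. On this set, $q$ and hence $F$ vanish at $\alpha_2=\zeta_1$, $\beta_2=\zeta_2$. Therefore

$$(F_*\zeta_1+F_0+F_N\zeta_2)+\sum_{0<a<N}F_ab^a=0\qquad\text{at }b=\zeta_2^{1/N}. \tag{7}$$

2) Let $\rho_0\in\mathbb C$ be a zero of $q_2(j\rho^N)$. By (R1), $\rho_0\ne0$, the function $\zeta$ has a simple pole along $\rho=\rho_0$, and $\bar\zeta$ has none. So $\zeta_2=(\zeta-\bar\zeta)/2j$ has order $-1$ for a discrete valuation of $\Bbbk\otimes\mathbb C$. By Eisenstein's criterion, $b^N-\zeta_2$ is irreducible over $\Bbbk$.

Each component of (7) is a polynomial in $b$ of degree less than $N$. If it were nonzero, Bézout's identity would prevent it from having a common root with $b^N-\zeta_2$ on an open set. Hence all coefficients in (7) vanish, and

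$$F=F_*(\alpha_2-\zeta_1)+F_N(\beta_2-\zeta_2).$$

3) Comparison with $\|F\|^2=|q_2(j\omega)|^2|v_2-\zeta|^2$ shows that $F_*$ and $F_N$ are orthogonal and have norm $|q_2(j\omega)|$. By Lemma 6.1 they depend only on $\rho$. Put

$$U(\rho)=\frac{F_*-jF_N}{q_2(j\rho^N)}.$$

Then $F=\operatorname{Re}(Uq)$, and for $\rho>0$ we have $\|U\|^2=2$ and $U^\top U=0$.

The part of $F$ that is free of all $\alpha_i,\beta_i$ is

$$\tfrac12\big(U\,q_1(j\rho^N)+\bar U\,q_1(-j\rho^N)\big),$$

and it is a Laurent polynomial in $\rho$. At any zero $\rho_0$ of $q_2(j\rho^N)$, condition (R1) shows that $\bar U$ is regular and that $q_1(j\rho_0^N)\neq0$. So $U$ is regular at $\rho_0$ as well, and $U$ is a Laurent polynomial. Its norm is constant, so $U$ is constant by Lemma 6.1. The vectors $\operatorname{Re}U$ and $\operatorname{Im}U$ are orthonormal, and the assertion follows. □

With a single input this uniqueness fails, and we count differently. Let $\mathcal V$ be a linear space of Laurent polynomials in $(\rho,\rho')$. We say that $\mathcal V$ *represents* a function if this function equals $\|F\|^2$ for a vector $F$ of real Laurent polynomials with $F(\rho)^\top F(\rho')\in\mathcal V$.

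**Lemma 6.3.** *Let $h\ne0$ be a real polynomial and $k\ge-2$. Suppose $\mathcal V$ represents $h(\omega)^2|q_1(j\omega)|^2$ for all $q_1\in\mathbb R[s]$ of degree at most $k$. Then $\dim\mathcal V\ge\lfloor(k+2)^2/4\rfloor$.*

**Proof.** There is nothing to prove for $k<0$. Let $k\ge0$, and let $F_a$ represent $h^2\omega^{2a}$ for $a=0,\dots,k$. By Lemma 6.1 the lowest term of $F_a$ is $c_a\rho^{e+Na}$, where $c_a\ne0$ and $e$ is independent of $a$.

None of the Laurent polynomials $c_a^\top F_a$ is zero, so we can choose $\rho_0>0$ at which none vanishes. The functions $F_a(\rho_0)^\top F_a(\cdot)$ then have distinct lowest exponents and are linearly independent. Hence

$$\mathcal V'=\{\Gamma\in\mathcal V:\Gamma(\rho_0,\cdot)=0\}$$

has codimension at least $k+1$ in $\mathcal V$.

Put $\omega_0=\rho_0^N$. If $q_1$ is divisible by $s^2+\omega_0^2$, the representing vector vanishes at $\rho_0$, so its kernel lies in $\mathcal V'$. Thus $\mathcal V'$ satisfies the hypothesis with $k-2$ and $(\omega_0^2-\omega^2)h$. Induction gives

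$$\dim\mathcal V\ge k+1+\lfloor k^2/4\rfloor=\lfloor(k+2)^2/4\rfloor.\qquad\square$$

**Proposition 6.4.** *Every Gram system has dimension at least $d+\nu$.*

**Proof.** By Lemma 5.1 we may assume $w\in\mathcal R_N^r$. Let $\mathcal V$ be the space of kernels $w(t)^\top Qw(t')$, $Q\in V$, so that $\dim\mathcal V\le\dim V$. For $Q$ as in (5), the vector $F=Q^{1/2}w$ has $\|F\|^2=|q|^2$, and its kernel lies in $\mathcal V$.

1) Suppose $m\ge2$ and $\kappa_2\ge1$. Condition (R1) holds on a dense open subset of $\mathcal Q$. Condition (R2) holds near $q_1=-s$, $q_2=1$. So Lemma 6.2 applies to $q=c^\top\psi$ for all $c$ in a nonempty open set. The matrices $cc^\top$ for these $c$ span $\mathbb S^M$. Therefore $\mathcal V$ contains, for every $H\in\mathbb S^M$, the kernel

$$\operatorname{Re}\big(\psi(t')^HH\psi(t)\big)=\sum H_{(i,a),(k,b)}\ \omega^a(\omega')^b\,\operatorname{Re}\big(j^{a-b}v_i\overline{v_k'}\big).$$

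The functions multiplying the entries of $H$ have pairwise different multidegrees in $\omega,\omega',v_2,v_2',\dots,v_m,v_m'$. Such a function vanishes only if $i=k=1$ and $a-b$ is odd. Consequently

$$\dim\mathcal V\ge\frac{M(M+1)}2-|I_e|\,|I_o|=d+\nu.$$

2) Otherwise $\kappa=n$ and $\nu=\lfloor n^2/4\rfloor$. Let $\mathcal V_1\subset\mathcal V$ consist of the kernels that depend only on $(\omega,\omega')$. For $q=q_1(j\omega)$, the vector $F$ depends only on $\omega$ by Lemma 6.1. Hence Lemma 6.3 gives $\dim\mathcal V_1\ge\lfloor(n+2)^2/4\rfloor$.

Restriction to the diagonal $t=t'$ maps $\mathcal V$ onto a space containing $\mathcal P$, and maps $\mathcal V_1$ to functions of $\omega$. An element of $\mathcal P$ that depends only on $\omega$ is an even polynomial of degree at most $2n$, as one sees by setting $v_2=\dots=v_m=0$. So $\dim\mathcal V/\mathcal V_1\ge d-(n+1)$. Adding the two estimates gives $\dim\mathcal V\ge d+\lfloor n^2/4\rfloor$. □

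## 7. The least number of Lyapunov variables

To pass from $\mathcal K$ to the $H_\infty$-norm, let $A$ be Hurwitz and $p\ge m$. Put

$$E=[0\ \ I_m]\in\mathbb R^{m\times M},\qquad J=E^\top E,\qquad D_0=\begin{bmatrix}I_m\\0\end{bmatrix}\in\mathbb R^{p\times m},\qquad K_0=D_0E.$$

The system $K_0\Psi\equiv D_0$ is all-pass, and $f(K_0)=1$.

**Lemma 7.1.** *Let $h:\mathbb R^{p\times M}\to\mathbb R$ be convex, with $h(K_0)=1$ and $h'(K_0;\cdot)=f'(K_0;\cdot)$. Then $\operatorname{aux}(\operatorname{epi}h)\ge\nu$ and $\operatorname{aux}(\{h\le1\})\ge\nu$.*

**Proof.** For $\Delta\in\mathbb R^{m\times M}$ put $\Theta_\Delta=E^\top\Delta+\Delta^\top E$. Expanding (1), with a remainder that is uniform in $\omega$, gives

$$h'(K_0;-D_0\Delta)=\sup_\omega\lambda_1\big(-\Psi(j\omega)^H\Theta_\Delta\Psi(j\omega)\big). \tag{8}$$

The matrices $\Theta_\Delta$ are exactly the symmetric matrices whose upper left $n\times n$ block is zero. Since $A$ is Hurwitz, the Lyapunov equation is always solvable, so they represent every class modulo $\mathcal N$. Choose a subspace $\mathcal H$ of matrices $\Delta$ that is mapped bijectively onto $\mathcal P$ by $\Delta\mapsto\Phi_{\Theta_\Delta}$, and identify the two spaces. Let

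$$\mathcal C=\{\Delta\in\mathcal H:\ h(K_0-D_0\Delta)\le1\}.$$

Then $0\in\mathcal C$, and $\mathcal C\subset\mathcal P_+$ by (8) and convexity.

Let $\Delta_0\in\mathcal H$ correspond to $\Phi_J$. If $\Delta\in\mathcal P_+$ and $\varepsilon>0$, then (8) is at most $-\varepsilon$ at $\Delta+\varepsilon\Delta_0$. So $h<1$ at the points corresponding to small positive multiples of $\Delta+\varepsilon\Delta_0$. This shows that $\operatorname{cl}\operatorname{cone}\mathcal C=\mathcal P_+$. It also shows that the affine section defining $\mathcal C$ meets the interior of $\{h\le1\}$, and, at height $1$, the interior of $\operatorname{epi}h$.

By Lemma 4.1 and Proposition 6.4, $\operatorname{aux}(\mathcal C)\ge\nu$. Now apply (3). □

**Theorem 7.2.** *Let $(A,B)$ be real and controllable, let $A$ have no imaginary eigenvalues, and define $\nu$ by (2).*

*(i) $\operatorname{aux}(\mathcal K)=\nu$.*

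*(ii) If $A$ is Hurwitz and $p\ge m$, then $\operatorname{aux}(\operatorname{epi}f)=\operatorname{aux}(\{f\le1\})=\nu$.*

*In each case the minimum is attained by two LMIs, without taking a closure.*

**Proof.** (i) The upper bound is Proposition 3.1. A linear complement of $\mathcal N$ meets $\operatorname{int}\mathcal K$, because $I\in\operatorname{int}\mathcal K$ and $\mathcal K+\mathcal N=\mathcal K$. Its intersection with $\mathcal K$ is isomorphic to $\mathcal P_+$. By (3), Lemma 4.1 and Proposition 6.4, we get $d+\operatorname{aux}(\mathcal K)\ge d+\nu$.

(ii) The lower bound is Lemma 7.1 with $h=f$. Next, $f(K)\le\tau$ means $\tau J-K^\top K\in\mathcal K$. By Proposition 3.1 and a Schur complement, this holds if and only if some $Y\in\mathcal N_2$ satisfies

$$\begin{bmatrix}S^\top(\tau J+Y)S&S^\top K^\top\\KS&I\end{bmatrix}\succeq0\qquad\text{for }S=S_e,\ S_o.\qquad\square$$

**Remark 7.3.** The convex model of [1, Section 10.2] at $K_0$ is $\phi(K,K_0)=1+f'(K_0;K-K_0)$. Lemma 7.1 applies to it, and its epigraph is an affine preimage of $\mathcal K$. So this epigraph also needs exactly $\nu$ auxiliary variables: linearizing the problem saves none.

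## 8. Nonlinear reformulations

We keep the assumptions of Section 7 and ask whether $f$ can be obtained from a finite composite maximum eigenvalue function,

$$f(K)=\min_{y\in\mathbb R^\ell}\lambda_1\big(G(K,y)\big)\qquad\text{for all }K\text{ near }K_0. \tag{9}$$

Here $G$ takes values in symmetric matrices of any size, and the minimum is assumed to be attained.

**Theorem 8.1.** *Let $(A,B)$ be controllable, $A$ Hurwitz and $p\ge m$. Suppose (9) holds with $G$ of class $C^1$. Then $\ell\ge\nu$ in each of the following cases.*

*(a) The function $\lambda_1\circ G$ is convex.*

*(b) Each $G(K,\cdot)$ is convex with respect to $\preceq$, as it is for a BMI, and the minimizer in (9) at $K_0$ is unique.*

*(c) $G$ is of class $C^2$, and minimizers $y(K)$ can be chosen with $\|y(K)-y(K_0)\|=o(\|K-K_0\|^{1/2})$.*

**Proof.** We use standard perturbation arguments (cf. [4]) to reduce to Lemma 7.1.

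1) Let $y(K)$ be a choice of minimizers, in case (c) the given one. Put $y_0=y(K_0)$ and $g=\lambda_1\circ G$. Let $G_0$, $G_K$, $G_y$ be the value and partial derivatives of $G$ at $(K_0,y_0)$. Define

$$\hat g(H,\eta)=\lambda_1(G_0+G_KH+G_y\eta),\qquad\chi(H)=\inf_\eta\hat g(H,\eta).$$

The function $\hat g$ is convex and agrees with $g(K_0+H,y_0+\eta)$ to first order. As $y_0$ is a minimizer, $\chi(0)=1$. So $\chi$ is a finite convex function, and $\operatorname{aux}(\operatorname{epi}\chi)\le\ell$. By Lemma 7.1 with $h(K)=\chi(K-K_0)$, it suffices to prove $\chi'(0;\cdot)=f'(K_0;\cdot)$.

2) For every $\eta$ and small $\varepsilon>0$,

$$f(K_0+\varepsilon H)\le g(K_0+\varepsilon H,y_0+\varepsilon\eta)\le1+\varepsilon\big(\hat g(H,\eta)-1\big)+o(\varepsilon).$$

Hence $f'(K_0;H)\le\chi(H)-1$. By homogeneity, $f'(K_0;H)\le\chi'(0;H)$.

3) Let $\xi\in\partial\chi(0)$. Then $(\xi,0)\in\partial\hat g(0,0)$. By the chain rule there is $Z\succeq0$ with $\operatorname{Tr}Z=1$ such that the function $\Lambda=\operatorname{Tr}(ZG)\le g$ has value $1$ and gradient $(\xi,0)$ at $(K_0,y_0)$. We claim that

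$$f(K)\ge1+\langle\xi,K-K_0\rangle+o(\|K-K_0\|). \tag{10}$$

In case (a), $\Lambda$ touches the convex function $g$ from below. So $(\xi,0)$ is a subgradient of $g$, and (10) follows.

In case (b), $g(K_0,\cdot)>1$ on every sphere centred at $y_0$. By continuity and convexity in $y$, the minimizers $y(K)$ lie inside any such sphere for $K$ close to $K_0$. Thus $y(K)\to y_0$. The convex function $\Lambda(K_0,\cdot)$ has gradient zero at $y_0$, so it is everywhere at least $1$. Continuity of the derivative gives

$$f(K)\ge\Lambda(K,y(K))=\Lambda(K_0,y(K))+\langle\xi,K-K_0\rangle+o(\|K-K_0\|),$$

which implies (10).

In case (c), Taylor's formula gives

$$f(K)\ge\Lambda(K,y(K))=1+\langle\xi,K-K_0\rangle+O\big(\|K-K_0\|^2+\|y(K)-y_0\|^2\big),$$

and the remainder is $o(\|K-K_0\|)$.

Taking the maximum over $\xi$ in (10) yields $f'(K_0;\cdot)\ge\chi'(0;\cdot)$. □

Both the number $\nu$ and the exponent $\frac12$ are sharp.

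**Proposition 8.2.** *Under the same assumptions on $A$, $B$ and $p$, there are quadratic maps $G$ satisfying (9) for all $K$,*

*(i) with $\ell=\nu$ and $\lambda_1\circ G$ convex;*

*(ii) with $\ell=m(n+m)+1$ and $\|y(K)-y(K_0)\|=O(\|K-K_0\|^{1/2})$.*

**Proof.** (i) Solve $A^\top P+PA=I$. Then $J'=J+\varepsilon\mathcal L(P)\succ0$ for small $\varepsilon>0$, and $f(K)\le\tau$ means $\tau J'-K^\top K\in\mathcal K$. Put $\tilde S=S(S^\top J'S)^{-1/2}$. Proposition 3.1 gives

$$f(K)=\min_{Y\in\mathcal N_2}\ \max_{S\in\{S_e,S_o\}}\lambda_1\big(\tilde S^\top(K^\top K-Y)\tilde S\big).$$

(ii) We use spectral factorization. Let $\Pi:\mathbb S^M\to\mathbb R^d$ be linear with kernel $\mathcal N$, scaled so that $\|\Psi(j\omega)^H\Theta\Psi(j\omega)\|\le\|\Pi\Theta\|_\infty$ for all $\Theta$ and $\omega$. For $\tau\in\mathbb R$ and $L\in\mathbb R^{m\times M}$ put

$$g(K,\tau,L)=\tau+\big\|\Pi(\tau J-K^\top K-L^\top L)\big\|_\infty.$$

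This is the maximum eigenvalue of a diagonal matrix with quadratic entries. By the choice of $\Pi$, we have $\Psi^H(K^\top K+L^\top L)\Psi\preceq g\,I$, so $g\ge f(K)$.

For $\tau>f(K)$, the Riccati form of the bounded real lemma [18, Chapter 13] provides $L\in\mathbb R^{m\times M}$ with $\tau J-K^\top K-L^\top L\in\mathcal N$. Equivalently,

$$(L\Psi)^H(L\Psi)=\tau I-(K\Psi)^H(K\Psi)\quad\text{on }j\mathbb R. \tag{11}$$

Since $L\mapsto\|L\Psi\|_\infty$ is a norm, these $L$ stay bounded as $\tau\downarrow f(K)$. A limit point satisfies (11) with $\tau=f(K)$, and therefore minimizes $g$.

At this $\tau$ the right side of (11) is $O(\|K-K_0\|)$, uniformly in $\omega$. Thus $\|L\|=O(\|K-K_0\|^{1/2})$, while $f$ is locally Lipschitz. □

## Conclusion

An exact LMI form of the KYP lemma needs precisely the number (2) of auxiliary variables. For the $H_\infty$-norm with $p\ge m$, a $C^2$ reformulation (9) with fewer variables must be nonconvex, and its minimizers cannot be better than $\frac12$-Hölder at $K_0$. In this sense, the nonsmoothness accepted in [1] is the unavoidable cost of dispensing with Lyapunov variables.

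These results concern exact descriptions. They do not limit approximations by finitely many frequencies, which need no auxiliary variables. Nor are they bounds on running time, since solvers can exploit the structure of the Lyapunov variables [17]. We have not determined the least number for the $H_\infty$-norm with $p<m$, or for BMIs whose minimizer at $K_0$ is not unique.
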